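\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\me}{\mathrm e}
\newcommand{\mc}{\mathcal}
\newcommand{\GP}{\mc G^{\mathbf P}_d}
\newcommand{\GO}{\mc G^{\mathbf{OP}}_d}
\newcommand{\GC}{\mc G^{\mathbf{CHOM}}_d}
\newcommand{\FN}{\mc F^{\mathbf{NN}}}
\newcommand{\MM}{\mathfrak M_n}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{Optimal Convergence Rates of Deep Neural Network Classifiers\\ under Max-Pooling of Unbounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider binary classification on $[0,1]^d$ with Tsybakov noise exponent $s$, when the conditional class probability is the maximum of $K$ unrelated H\"older-$\beta$ functions of $k$ coordinates each. Both $d$ and $K$ may grow with the sample size $n$, and no sparsity or weight sharing is assumed. Existing bounds for compositional models become void when $K$ reaches $n$. We show that polynomial rates persist for every $K$ if the inputs have a bounded density or satisfy a weaker minorization condition. For $\beta\le2$ and $d$ a sufficiently large power of $n$, the minimax excess 0-1 risk is, up to logarithmic factors,
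\[
\max_{0\le a\le k}\ \min\Big\{(K/n)^{\frac{s+1}{s+2+(k-a)/\beta}},\ n^{-\frac{s+1}{s+2+a+(k-a)/\beta}}\Big\},
\]
and ReLU networks trained with the hinge loss attain it. Thus pooling costs only logarithms when $\beta\le1$. When $1<\beta\le 2$, the rate has $2k$ phase transitions in $K$ and ends at the rate of a single Lipschitz function of $k$ variables. No polynomial rate holds uniformly in $K$ for arbitrary input distributions, or with a second pooling layer. The proof combines a sunflower argument with approximation by tangent paraboloids.
\end{abstract}

\section{Introduction}

This paper concerns binary classification by deep neural networks (DNNs) with ReLU activation, when the input dimension and the width of the underlying model grow with the sample size.

Let $P$ be the distribution of $(X,Y)\in[0,1]^d\times\{-1,1\}$, with marginal $P_X$ and conditional class probability (CCP) function $\eta_P(x)=P(Y=1\mid X=x)$. The excess 0-1 risk of $f:[0,1]^d\to\mathbb R$ is
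\[
\mc E_P(f)=\int|2\eta_P-1|\cdot\mathbf 1\{\sgn f\ne\sgn(2\eta_P-1)\}\,\mathrm dP_X,
\]
where $\sgn 0=1$. Given an i.i.d.\ sample $\{(X_i,Y_i)\}_{i=1}^n$, a \emph{hinge ERM} over a class $\mc F$ is a measurably chosen minimizer of $\sum_i(1-Y_if(X_i))_+$ over $f\in\mc F$. We impose the noise condition of \cite{tsy},
\begin{equation}\label{noise}
P_X(|2\eta_P-1|\le t)\le\alpha t^s,\qquad 0<t\le\tau .
\end{equation}

Zhang, Shi and Zhou \cite{zsz} assume that $\eta_P$ is a composition of $q+1$ layers of width $K$. Each unit is either a H\"older-$\beta$ function of $k$ inputs (their $d_*$) or the maximum of at most $d_\star$ inputs. They prove that the minimax rate is
\begin{equation}\label{old}
n^{-\frac{s+1}{s+2+k/(\beta\gamma^q)}},\qquad\gamma:=\beta\wedge1,
\end{equation}
and that hinge ERMs over DNNs attain it up to a logarithmic factor. The exponent does not involve $d$, $K$ or $d_\star$, but the constants grow polynomially with $K$ and, for DNNs, with $d$.

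This matters for the interpretation of \eqref{old}. Without maximum units, $\eta_P$ depends on at most $k^{q+1}$ coordinates, so wide maximum units are what makes the model high-dimensional. A classifier that searches for a pattern at every position of an image has $K$ of order $d$, and the bounds of \cite{zsz} say nothing once $K$ is of order $n$. Has the curse of dimensionality been removed, or has it been moved into $K$?

We answer this question through the pooling model
\begin{equation}\label{model}
\eta_P(x)=\max_{1\le j\le K}g_j(x_{I_j}),\qquad I_j\subset\{1,\dots,d\},\quad\#I_j=k .
\end{equation}
The \emph{features} $g_j$ are unknown H\"older-$\beta$ functions, and the unknown sets $I_j$ may overlap in any way. Define
\begin{equation}\label{H}
H_\beta(\e,K):=\max_{a\in\{0,\dots,k\}}\ (K\wedge\e^{-a})\,\e^{-(k-a)/\beta},
\end{equation}
and let $\e_\beta(n,K)\in(0,1]$ be the solution of $n\e^{s+2}=H_\beta(\e,K)$. Explicitly,
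\begin{equation}\label{eps}
\e_\beta(n,K)=\max_{a\in\{0,\dots,k\}}\min\Big\{(K/n)^{\frac1{s+2+(k-a)/\beta}},\ n^{-\frac1{s+2+a+(k-a)/\beta}}\Big\}.
\end{equation}
We prove that, for $\beta\le2$ and inputs with bounded density, the minimax rate in high dimension is $\e_\beta(n,K)^{s+1}$ up to logarithmic factors. For example, $k=\beta=2$, $s=0$ and $K=n^\kappa$ give the following rates.
\[
\begin{array}{c|ccccc}
\kappa&[0,\frac16]&[\frac16,\frac27]&[\frac27,\frac37]&[\frac37,\frac12]&[\frac12,\infty)\\[2pt]\hline
\text{rate}\rule{0pt}{12pt}&n^{-1/3}&(K/n)^{2/5}&n^{-2/7}&(K/n)^{1/2}&n^{-1/4}
\end{array}
\]

Earlier polynomial rates control the number of unknown functions by assumption. The results of \cite{at,kok} concern one H\"older function, and those of \cite{sh,zsz0,zsz} concern compositions of fixed width. The hierarchical max-pooling models of \cite{kkw,kl} allow a large image, but apply the same function at all positions. The modular model of \cite{ws} allows $d$ to grow, but each module has few active inputs. In sparse additive models the minimax risk grows linearly with the number of components \cite{rwy,yt}. A different line of work replaces sparsity by bounded total influence. Austin \cite{austin} shows that $\ell^\infty$-Lipschitz functions are close to functions of few coordinates, and Biau \cite{biau} estimates monotone functions of small influence on the Boolean cube. Theorem \ref{limits}(ii) below shows that $\ell^\infty$-regularity alone cannot give a polynomial rate. We are not aware of an earlier minimax rate for \eqref{model} with growing $K$.

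Our contributions are the following.
\begin{itemize}
\item Theorem \ref{sparse} describes the Bayes decision set of \eqref{model}, to accuracy $\e$ and outside a set of small probability, by about $H_\beta(\e,K)$ quadratic features. Treating each $g_j$ separately would require $K\e^{-k/\beta}$ of them.
\item Theorems \ref{upper} and \ref{lower} show that hinge ERMs over DNNs attain the rate $\e_\beta(n,K)^{s+1}$ up to logarithmic factors when $\beta\le2$, and that no estimator does better. The upper bound depends on $d$ only through $n/\log d$, and it allows strongly dependent coordinates.
\item Corollary \ref{dich} determines when the full model of \cite{zsz} admits a polynomial rate uniformly in its width. It does for $q=1$, where we find the exponent for every $\beta$, and it does not for $q\ge2$.
\end{itemize}

Section \ref{s2} presents the approximation theorem, Section \ref{s3} the upper bounds and Section \ref{s4} the lower bounds. Section \ref{s5} states what remains open. Appendix \ref{sA} contains definitions and Appendix \ref{sB} contains the proofs.

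\subsection{Conventions and Notations}

We fix $k\in\mathbb N$, $\beta,r,\alpha,\tau\in(0,\infty)$, $s\in[0,\infty)$ and $\lambda\in(0,1]$. We require $\alpha\ge1$ if $\tau\ge1$, since otherwise \eqref{noise} cannot hold. Constants $c,C,c_1,\dots$ are positive and depend only on these seven parameters. In particular, they never depend on $n$, $d$, $K$, $d_\star$ or the number $\Lambda$ below. We always take $d\ge k$. We write $\gamma=\beta\wedge1$, $t_+=t\vee0$ and $\mathbf T(t)=(-1)\vee t\wedge1$. The Euclidean norm is $\|\cdot\|$ and Lebesgue measure is $\mathrm{Leb}$.

Let $\GP(K)$ be the class of functions \eqref{model} whose features take values in $[0,1]$ and belong to the H\"older ball $\mc B^\beta_r([0,1]^k)$. For a class $\mc G$ of functions and a class $\mc D$ of marginals, $\mc H(\mc G,\mc D)$ is the set of all $P$ that satisfy \eqref{noise} with $\eta_P\in\mc G$ and $P_X\in\mc D$. The minimax risk is
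\[
\MM(\mc G,\mc D):=\inf_{\hat f_n}\ \sup_{P\in\mc H(\mc G,\mc D)}\mathbf E_{P^{\otimes n}}\big[\mc E_P(\hat f_n)\big].
\]

\section{A Sparsification Theorem}\label{s2}

We first specify the input distributions. For $\Lambda\ge1$, let $\mc D_d(\lambda,\Lambda)$ consist of the probability measures $\mu$ on $[0,1]^d$ such that $\mu\le\Lambda Q$ for some probability measure $Q$ with
\begin{equation}\label{minor}
Q(X_i\in A\mid X_1,\dots,X_{i-1})\ge\lambda\,\mathrm{Leb}(A)\quad\text{a.s., for all $i$ and all Borel }A\subset[0,1].
\end{equation}
The class $\mc D_d(1,\Lambda)$ consists of the densities bounded by $\Lambda$, as in the lower bounds of \cite{zsz}. Taking $\lambda<1$ admits far more. Condition \eqref{minor} holds for Gibbs distributions whose single-site conditional densities are at least $\lambda$. It also holds for an \emph{arbitrary} random vector after each coordinate has been replaced, independently with probability $\lambda$, by uniform noise.

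A \emph{quadratic feature} is a function $c+\sum_{i\in I}(b_ix_i-a_ix_i^2)$ with $\#I=k$. Let $\mc Q(N,R)$ be the set of maxima of at most $N$ quadratic features with coefficients in $[-R,R]$.

\begin{theorem}\label{sparse}
Let $f\in\GP(K)$, $\mu\in\mc D_d(\lambda,\Lambda)$ and $\e,\delta\in(0,1]$. Put $L=\log\frac{\me\Lambda}{\e\delta}$.
\begin{enumerate}
\item[(i)] There is $\tilde f\in\mc Q(CL^k\e^{-k/\gamma},\,C\e^{-2/\gamma})$ with $\mu(|\tilde f-f|>\e)\le\delta$.
\item[(ii)] If $\beta\le2$, there is $\tilde f\in\mc Q(CL^{3k}H_\beta(\e,K),\,C\e^{-2/\gamma})$ with
\[
\{\tilde f\ge0\}\subset\{f\ge\tfrac12-\e\}\qquad\text{and}\qquad\mu\big(f\ge\tfrac12,\ \tilde f<1\big)\le\delta .
\]
\end{enumerate}
\end{theorem}

See Appendix \ref{pf1} for the proof. The idea behind (i) is to cut the features into local pieces and sort the pieces by height. If many well-spread pieces agree on some of their coordinates, then with high probability one of them is near its peak in all its other coordinates. Every lower piece that shares those common coordinates is then redundant.

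This mechanism comes from combinatorics: see the quasi-sunflowers of Rossman \cite{rossman}, their use for sparsifying DNF formulas in \cite{gmr}, and the spread families of \cite{alwz}. The closest result is that of Lovett, Wu and Zhang \cite{lwz}. They approximate a Boolean decision list of width $w$, up to probability $\delta$ under the uniform measure, by one with $(2+w^{-1}\log(1/\delta))^{O(w)}$ rules. Applied to binary digits, this yields a version of (i) for bounded densities, with an unspecified multiple of $k/\gamma$ as exponent. Lemma \ref{sun} gives the exact exponent, permits a different scale in each argument of a feature, and needs only \eqref{minor}.

Part (ii) needs more, because piecewise constant approximation cannot use smoothness above one. We use tangent paraboloids indexed by their vertices, an idea familiar from the approximation of convex sets \cite{dudley} and from max-plus methods \cite{fm}. Near a face of the cube a vertex may fall outside the cube, and then no input comes near it. Narrowing the paraboloid repairs this at a cost, which we balance against a direct count of the cells that meet the decision boundary. The balance produces \eqref{H}.

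\section{Generalization Upper Bounds}\label{s3}

Let $\FN_d(G,S,B)$ be the class of ReLU networks of depth at most $G$ with at most $S$ nonzero parameters, each bounded by $B$ (Appendix \ref{sA}). Put
\[
\bar n:=\frac n{\log(\me d)},\qquad \ell:=\log(\me\Lambda\bar n),
\]
and assume $\bar n\ge1$. Given an accuracy $\e$, let $\hat f_n^{\mathbf{NN}}$ be a hinge ERM over $\FN_d(G,S,B)$ with
\begin{equation}\label{arch}
G=c_1\ell,\qquad S=c_1\ell^{3k+1}\,\bar n\e^{s+2},\qquad B=c_1\bar n^{1/\gamma^2},
\end{equation}
where $c_1$ is a sufficiently large constant.

\begin{theorem}\label{upper}
Let $K\in\mathbb N$ and $\e=\e_{\beta\wedge2}(\bar n,K)$. For every $P\in\mc H(\GP(K),\mc D_d(\lambda,\Lambda))$,
\begin{equation}\label{ub}
\mathbf E_{P^{\otimes n}}\big[\mc E_P(\hat f_n^{\mathbf{NN}})\big]\le C\,\ell^{3k+4}\,\e^{s+1}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{pf2}. Whatever $K$ is, we have $\e\le\bar n^{-1/(s+2+k/\gamma)}$. For fixed $\Lambda$, the classifier is therefore uniformly consistent as soon as $\log d=o(n)$, even if $\eta_P$ depends on all $d$ coordinates and has many more features than there are observations. For $\beta\le1$ the exponent is that of \cite{at} for one H\"older-$\beta$ function of $k$ \emph{known} coordinates.

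The pooled values may also be processed further. Let $\GO$ be the class of functions $F(f_1,\dots,f_k)$ with $F\in\mc B_r^\beta([0,1]^k)$ and $f_1,\dots,f_k\in\bigcup_K\GP(K)$. For $r\ge2$ it contains the class $\GC(1,K,d_\star)$ of \cite{zsz} for all $K$ and $d_\star$, because a coordinate is a feature and a maximum of maxima is a maximum.

\begin{theorem}\label{outer}
Let $\e=\bar n^{-1/(s+2+k/\gamma^2)}$. Then \eqref{ub} holds for every $P\in\mc H(\GO,\mc D_d(\lambda,\Lambda))$.
\end{theorem}

This is also proved in Appendix \ref{pf2}.

\section{Minimax Lower Rates}\label{s4}

In this section $r\ge r_0$, where $r_0\ge2$ depends only on $k$ and $\beta$. Since $\mc D_d(1,2)\subset\mc D_d(\lambda,\Lambda)$ for $\Lambda\ge2$, a lower bound for the first class is also one for the second.

\begin{theorem}\label{lower}
Let $\beta>0$, $K\ge2$ and $d>k(K\wedge\sqrt n)$. Then
\[
\MM(\GP(K),\mc D_d(1,2))\ge c\,\e_\beta(n,K)^{s+1}.
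\]
\end{theorem}

The proof, in Appendix \ref{pf3}, explains the $a$-th term of \eqref{H}. Each feature spends $a$ of its inputs on an affine function, which selects the feature when these inputs are unusually large. Up to about $\e^{-a}$ features can be selected in this way, and each carries an arbitrary H\"older function of its other $k-a$ inputs.

By \eqref{eps}, $\e_\beta(\bar n,K)\le\sqrt{\log(\me d)}\,\e_\beta(n,K)$. Hence Theorems \ref{upper} and \ref{lower} give our main result.

\begin{corollary}\label{main}
Let $\beta\le2$, $K\ge2$, $\Lambda\ge2$, $d>k(K\wedge\sqrt n)$ and $\bar n\ge1$. Then
\[
c\,\e_\beta(n,K)^{s+1}\le\MM(\GP(K),\mc D_d(\lambda,\Lambda))\le C\log^C(\Lambda dn)\,\e_\beta(n,K)^{s+1}.
\]
\end{corollary}

For $1<\beta\le2$, pooling leaves the exponent unchanged as long as $K\le n^{1/(k+(s+2)\beta)}$. After that the $k$ inputs of a feature lose their extra smoothness one at a time. For $K\ge n^{k/(k+s+2)}$ the rate is $n^{-(s+1)/(s+2+k)}$. In this last range Theorems \ref{upper} and \ref{lower} match for every $\beta\ge1$, including $\beta>2$.

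The next theorem shows that the condition on the marginal, the single pooling layer and the restriction $\beta\le2$ are all needed. Let $\mc D_d^{\rm all}$ be the class of all probability measures on $[0,1]^d$.

\begin{theorem}\label{limits}
Put $\xi=\frac{s+1}{s+2+k/\beta}$.
\begin{enumerate}
\item[(i)] If $2\le K\le n$ and $d>kK$, then $\MM(\GP(K),\mc D_d^{\rm all})\ge c\,(K/n)^\xi$.
\item[(ii)] If $q\ge2$, $2k\le K\le n$, $d_\star\ge K$ and $d\ge K(2+\log_2K)$, then
\[
\MM(\GC(q,K,d_\star),\mc D_d(1,2))\ge c\,(\log K)^{-\beta(s+1)}(K/n)^\xi .
\]
\item[(iii)] If $\beta>2$, $d>k$ and $2\le K\le n^{1/(2s+k+4)}$, then
\[
\MM(\GP(K),\mc D_d(1,2))\ge c\,(K^{1-2/\beta}/n)^\xi .
\]
\end{enumerate}
\end{theorem}

See Appendix \ref{pf3} for the proof. At fixed width, bounding the density does not change the minimax rate \cite{zsz}. By (i), at width $K=n$ it makes the difference between a polynomial rate and no uniform consistency at all.

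We can now answer the question of the introduction for the full compositional model.

\begin{corollary}\label{dich}
Let $\mc G_q=\bigcup_{K\ge k,\,d_\star\ge1}\GC(q,K,d_\star)$. Let $n$ be sufficiently large, $d\ge n^2$, $\bar n\ge1$ and $\Lambda\ge2$. Then
\[
c\,n^{-\frac{s+1}{s+2+k/\gamma^2}}\le\MM(\mc G_1,\mc D_d(\lambda,\Lambda))\le C\log^C(\Lambda dn)\,n^{-\frac{s+1}{s+2+k/\gamma^2}},
\]
whereas $\MM(\mc G_q,\mc D_d(\lambda,\Lambda))\ge c(\log n)^{-\beta(s+1)}$ for every $q\ge2$.
\end{corollary}

Indeed, the upper bound is Theorem \ref{outer}. For $q=1$ and $\beta>1$, the lower bound is Theorem \ref{lower} with $K=n$. For $q=1$ and $\beta\le1$, it is \cite[Theorem 5]{zsz}, which gives the lower bound \eqref{old} for densities bounded by $2$, with a constant independent of $d$. For $q\ge2$, take $K=n$ in Theorem \ref{limits}(ii). Thus, for $q\ge1$, the exponent in \eqref{old} survives unbounded width exactly when $q=1$ and $\beta\le1$.

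\section{Conclusion and Future Work}\label{s5}

One pooling layer of any width can be learned at a polynomial rate in which the dimension enters only logarithmically. The reason is that randomness in the inputs makes all but a limited number of local pieces redundant. For $\beta\le2$ we have determined the exponent at every width.

Three questions are not settled here. For $\beta>2$ and intermediate $K$ the exponent is unknown, and Theorem \ref{limits}(iii) shows that \eqref{eps} is not the answer. We have not optimized the logarithmic factors. Finally, Theorem \ref{sparse}(ii) concerns a single level set, and we do not know whether \eqref{H} also governs regression when $1<\beta\le2$.

\appendix
\numberwithin{equation}{section}

\section{Detailed Definitions of Some Spaces}\label{sA}

We use the definitions of \cite{zsz}, with shorter notation.

The ball $\mc B_r^\beta([0,1]^k)$ consists of the functions $g$ that have continuous partial derivatives of all orders less than $\beta$ and satisfy
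\[
\max_{|u|<\beta}\|\mathrm D^ug\|_\infty+\max_{|u|=\lceil\beta\rceil-1}\ \sup_{x\ne y}\frac{|\mathrm D^ug(x)-\mathrm D^ug(y)|}{\|x-y\|^{\beta+1-\lceil\beta\rceil}}\le r .
\]

The class $\FN_d(G,S,B)$ consists of the maps $x\mapsto W_m\varsigma_{v_m}W_{m-1}\cdots\varsigma_{v_1}W_0x$ from $[0,1]^d$ to $\mathbb R$, where $\varsigma_v(z)=(z-v)_+$ componentwise. Here $m\le G$, all hidden widths are at most $S$, and the $W_i$ and $v_i$ have at most $S$ nonzero entries in total, all in $[-B,B]$.

For $K\ge k$, the class $\GC(q,K,d_\star)$ consists of the compositions $h_q\circ\dots\circ h_0$ on $[0,1]^d$ in which $h_0,\dots,h_{q-1}$ take values in $[0,1]^K$ and $h_q$ is real-valued. Every component of every $h_i$ is either a function in $\mc B_r^\beta([0,1]^k)$ of $k$ of its inputs, or the maximum of at most $d_\star$ of its inputs. In particular, $\GP(K)\subset\GC(1,K,K)$.

\section{Proofs of Main Results}\label{sB}

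\subsection{Proof of Theorem \ref{sparse}}\label{pf1}

Fix $p=(p_1,\dots,p_k)$ with $1/p_l\in\mathbb N$, and put $|p|=\prod_lp_l$. Let $Z_l$ be the set of midpoints of the partition of $[0,1]$ into intervals of length $p_l$. A \emph{letter} is a triple $(l,i,z)$ with \emph{slot} $l\le k$, \emph{coordinate} $i\le d$ and $z\in Z_l$. It is \emph{active} at $x$ if $|x_i-z|\le p_l/2$. A \emph{word} is a set of letters with distinct slots and distinct coordinates. A \emph{$p$-cap} is a word $\{(l,i_l,z_l)\}_{l=1}^k$ together with a \emph{height} $c\in\mathbb R$. We identify it with the quadratic feature
\[
\pi(x)=c-\sum_{l=1}^k\Big(\frac{x_{i_l}-z_l}{p_l}\Big)^2 .
\]

\begin{lemma}\label{sun}
Let $\mu\in\mc D_d(\lambda,\Lambda)$ and $\delta\in(0,1]$. Every finite nonempty family $\Pi$ of $p$-caps has a subfamily $\Pi'$ such that
\[
\#\Pi'\le\frac C{|p|}\log^k\frac{\me\Lambda}{\delta|p|}\qquad\text{and}\qquad\mu\Big(\max_{\Pi'}\pi<\max_\Pi\pi-\frac k4\Big)\le\delta .
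\]
\end{lemma}

\begin{proof}
Let $t\in\mathbb N$ be chosen later, and put $\kappa_l=\lceil kt/(\lambda p_l)\rceil$. The \emph{quota} $\kappa(U)$ of a word $U$ is the product of the $\kappa_l$ over the slots that $U$ does not use. A word with $k$ letters has quota $1$.

\emph{Step 1: selection.} Go through $\Pi$ in order of nonincreasing height. Keep a cap if each of its subwords $U$, including the empty and the full one, is contained in fewer than $\kappa(U)$ of the caps kept so far. Let $\Pi'$ be the kept family. Every word $U$ lies in at most $\kappa(U)$ kept caps, so $\#\Pi'\le\kappa(\emptyset)$. Call $U$ \emph{saturated} if it lies in exactly $\kappa(U)$ kept caps. There are at most $2^k\kappa(\emptyset)$ saturated words.

Call $x$ \emph{good} if, for each saturated $U$, some kept cap containing $U$ has all its letters outside $U$ active at $x$. A discarded cap $\pi$ contains a word $U$ that was saturated before $\pi$ was examined. All kept caps containing $U$ are therefore at least as high as $\pi$. At a good $x$, one of them, say $\pi'$, has the same quadratic terms as $\pi$ on $U$ and loses at most $1/4$ in every other slot. Thus $\pi'(x)\ge\pi(x)-k/4$. It remains to bound the probability that $x$ is not good.

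\emph{Step 2: independent letters.} Fix a saturated $U$, and let $\mc T$ be the family of words obtained by deleting $U$ from the kept caps that contain it. Kept caps have distinct words, so $\#\mc T=\kappa(U)$. Draw each letter of slot $l$ independently with probability $1/\kappa_l$, and let $N$ count the members of $\mc T$ all of whose letters are drawn. Then $\mathbf EN=1$.

Given $V\subset T\in\mc T$, at most $\kappa(U\cup V)$ members $T'$ satisfy $T'\cap T=V$. Conditionally on $T$ being drawn, each of them is drawn with probability $1/\kappa(U\cup V)$. Summing over $V$ and $T$ gives $\mathbf EN^2\le2^k$, so $\mathbf P(N>0)\ge2^{-k}$.

Let $\Omega$ be the union of $t$ independent draws. It contains a member of $\mc T$ with probability at least $1-\exp(-t/2^k)$. Letters belong to $\Omega$ independently, those of slot $l$ with probability at most $t/\kappa_l\le\lambda p_l/k$.

\emph{Step 3: comparison.} We replace one coordinate at a time, as in \cite{mcd}. Let $Q$ satisfy \eqref{minor} and $\mu\le\Lambda Q$, and let $X\sim Q$ be independent of $\Omega$. Let $\Omega_i$ consist of the letters with coordinate at most $i$ that are active at $X$, and the letters of $\Omega$ with coordinate greater than $i$.

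Condition on $X_1,\dots,X_{i-1}$ and on the letters of $\Omega$ with coordinate greater than $i$. If these already provide a member of $\mc T$, then both $\Omega_{i-1}$ and $\Omega_i$ contain one. Otherwise, since a word uses coordinate $i$ at most once, there is a set $W$ of letters with coordinate $i$ such that each of $\Omega_{i-1}$ and $\Omega_i$ contains a member of $\mc T$ exactly when it meets $W$. Suppose $W$ has $w_l$ letters of slot $l$. Then $\Omega_{i-1}$ meets $W$ with conditional probability at most
\[
\sum_lw_l\lambda p_l/k\le\lambda\max_lw_lp_l .
\]
The letters of $W$ in one slot are active on intervals with disjoint interiors. By \eqref{minor}, $\Omega_i$ meets $W$ with conditional probability at least $\lambda\max_lw_lp_l$. Hence $\Omega_d$ is at least as likely as $\Omega_0=\Omega$ to contain a member of $\mc T$.

A union bound over the saturated words now gives
\[
\mu(x\text{ is not good})\le\Lambda2^k\kappa(\emptyset)\,\me^{-t/2^k},\qquad\kappa(\emptyset)\le(2kt/\lambda)^k/|p| .
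\]
Taking $t=\lceil C\log(\me\Lambda/(\delta|p|))\rceil$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sparse}]
It suffices to obtain accuracy $C\e$ in place of $\e$, since dividing $\e$ by a constant changes $L$ and $H_\beta(\e,K)$ by constant factors. We replace each $g_j$ by $(g_j-\frac12)/(r\sqrt k)$, and $f$ accordingly. The level $\frac12$ becomes $0$, and $|g_j(x)-g_j(y)|\le\|x-y\|^\gamma$.

\emph{Part (i).} Let all $p_l$ equal $p_0=1/\lceil\e^{-1/\gamma}\rceil$. Since $t^\gamma\le1+t^2$ for $t\ge0$, we have $|g_j(x)-g_j(y)|\le\e(1+\|x-y\|^2/p_0^2)$. Let $\Pi$ consist of the caps $g_j(z)/\e-\|x_{I_j}-z\|^2/p_0^2$ for $j\le K$ and $z\in\prod_lZ_l$. Choosing $z$ nearest to $x_{I_j}$ for the first inequality, we get
\begin{equation}\label{caps}
f-(1+k/2)\e\le\e\max_\Pi\pi\le f+\e\quad\text{on }[0,1]^d .
\end{equation}
Take $\Pi'$ from Lemma \ref{sun}. Then $\tilde f=\e\max_{\Pi'}\pi$ proves (i).

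If $\beta\le1$ or $K\ge\e^{-k}$, then $H_\beta(\e,K)=\e^{-k/\gamma}$, and the function $\max_{\Pi'}\pi+k+2$ proves (ii).

\emph{Part (ii) for $1<\beta\le2$ and $K<\e^{-k}$.} Put $h=\e^{1/\beta}$ and $\rho=h/\e$. Then $\rho\ge1$ and $\rho h\le1$. We have $|\partial_lg_j|\le1$ and, by Taylor's formula,
\begin{equation}\label{taylor}
|g_j(x)-g_j(y)-\nabla g_j(y)\cdot(x-y)|\le\|x-y\|^\beta\le\e\big(1+\|x-y\|^2/h^2\big).
\end{equation}

\emph{Step 1: types.} A \emph{witness} is a pair $(j,y)$ with $y\in[0,1]^k$ and $g_j(y)\ge0$. Its \emph{type} consists of the numbers $\omega_l\in\{\e,2\e,4\e,\dots\}$ and $\sigma_l\in\{\e/h,2\e/h,4\e/h,\dots\}$, $l\le k$, determined by
\[
\omega_l\le\e\vee\min\{y_l,1-y_l\}<2\omega_l,\qquad\sigma_l\le(\e/h)\vee|\partial_lg_j(y)|<2\sigma_l .
\]
We have $\omega_l,\sigma_l\le1$, and there are at most $CL^{2k}$ types. Fix one, and put
\[
u_l=\omega_l\wedge h,\qquad\theta_l=\sigma_lh^2/\e\in[h,\rho h],\qquad\Delta=\max_l\sigma_lu_l .
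\]
A witness of this type is \emph{shallow} if $g_j(y)<\Delta$, and \emph{deep} otherwise.

Call a quadratic feature $\varphi$ \emph{admissible} if its coefficients are bounded by $C\e^{-2}$ and $\{\varphi\ge0\}\subset\{f\ge-C\e\}$. Let $\delta'$ be $\delta$ divided by twice the number of types. We say that a set $\mc W$ of witnesses has \emph{cost} $\mathsf c$ if there are at most $CL^kh^{-k}\mathsf c$ admissible features with the following property. Outside a set of $\mu$-measure at most $\delta'$, their maximum is at least $1$ at every $x$ such that $(j,x_{I_j})\in\mc W$ for some $j$.

It is enough to show that the deep and the shallow witnesses of each type have cost $h^kH_\beta(\e,K)$. The maximum of all the resulting features and the constant $-1$ is then the required $\tilde f$.

\emph{Step 2: four cost bounds.} All scales below are at least $c\e$, so the bound on the coefficients always holds.

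(a) \emph{All witnesses of the type have cost $K\prod_l(\omega_l\vee h)$.} Use the grid with sides $u_1,\dots,u_k$. For each $j$ and each grid box that contains the point $y$ of a witness $(j,y)$, choose one such $y$ and put
\[
\varphi(x)=\e^{-1}\big[g_j(y)+\nabla g_j(y)\cdot(x_{I_j}-y)\big]-\|x_{I_j}-y\|^2/h^2+2k+2 .
\]
By \eqref{taylor}, $\varphi(x)\le g_j(x_{I_j})/\e+2k+3$ everywhere, and $\varphi(x)\ge g_j(x_{I_j})/\e+1$ when $x_{I_j}$ is in the box. As $y_l$ is within $2\omega_l$ of $\{0,1\}$, at most $C\omega_l/u_l=C(\omega_l\vee h)/h$ grid intervals occur in slot $l$. This proves (a).

(b) \emph{If $\omega_l>h$ and $\theta_l>h$, then for the shallow witnesses the cost in (a) may be multiplied by}
\[
\frac{\Delta}{\sigma_l\,(\omega_l\wedge\theta_l)} .
\]
Here $|\partial_lg_j(y)|\ge\sigma_l$ at every witness, and $\Delta\ge\sigma_lh\ge\e$. Fix $j$ and the grid intervals in all slots other than $l$. Let $y,y'$ be two shallow witness points in this column with $w:=|y_l-y_l'|\le\theta_l/2$. Since $\e w^2/h^2=\sigma_lw^2/\theta_l\le\sigma_lw/2$, inequality \eqref{taylor} gives
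\[
\Delta\ge|g_j(y')-g_j(y)|\ge\sigma_lw-2(k-1)\Delta-k\e-\sigma_lw/2 .
\]
Hence $w\le6k\Delta/\sigma_l$. The range of $y_l$ is covered by $C\omega_l/(\omega_l\wedge\theta_l)$ intervals of length $\theta_l/2$. Within each of them, the shallow witnesses of the column meet at most $C\Delta/(\sigma_lh)$ grid intervals. The product of these two counts replaces the count $C\omega_l/h$ used in (a).

(c) \emph{All witnesses of the type have cost $\mathsf A:=\prod_l(1\vee\theta_l/\omega_l)^{1/2}$.} Put
\[
\bar p_l=h\wedge\sqrt{\e\omega_l/\sigma_l}=h\,(1\wedge\omega_l/\theta_l)^{1/2},\qquad p_l=1/\lceil2/\bar p_l\rceil .
\]
Given a witness $(j,y)$, let $b_l=p_l\,\partial_lg_j(y)/\e$. There is $z_l\in Z_l$ such that
\begin{equation}\label{vertex}
|2(z_l-y_l)/p_l-b_l|\le2 .
\end{equation}
Indeed, $|p_lb_l/2|\le\omega_l/4$. If $\min\{y_l,1-y_l\}\ge\omega_l$, then $y_l+p_lb_l/2\in[0,1]$, and we take the midpoint nearest to this number. Otherwise $\omega_l=\e$ and $|b_l|\le\sqrt{\sigma_l}\le1$, and we take the midpoint nearest to $y_l$.

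Let $\pi$ be the $p$-cap on the coordinates $I_j$ with vertex $z$, and with the integer height for which $\pi\in[0,1)$ when $x_{I_j}=y$. Only finitely many caps arise in this way. Write $v_l=((x_{I_j})_l-y_l)/p_l$. By \eqref{vertex}, and by \eqref{taylor} with $g_j(y)\ge0$ and $p_l\le h/2$,
\[
\pi(x)\le1+\sum_l\big(b_lv_l+2|v_l|-v_l^2\big),\qquad \frac{g_j(x_{I_j})}\e\ge-1+\sum_l\Big(b_lv_l-\frac{v_l^2}4\Big).
\]
So $\pi\le f/\e+2+4k/3$, and $\pi+k/4+1$ is admissible. Apply Lemma \ref{sun} with $\delta'$ to these caps. As $1/|p|\le Ch^{-k}\mathsf A$, this proves (c).

(d) \emph{The deep witnesses have cost $\prod_l(h/u_l)$.} Put $p_l=1/\lceil4k^2/u_l\rceil$. To a deep witness $(j,y)$ assign the $p$-cap $\pi$ on $I_j$ with height $k/4$ and vertex nearest to $y$. Then $\pi\ge0$ when $x_{I_j}=y$. If $\pi(x)+k/4+1\ge0$, then $|(x_{I_j})_l-y_l|\le2kp_l\le u_l/(2k)$ for all $l$, and \eqref{taylor} gives
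\[
g_j(x_{I_j})\ge\Delta-\sum_l\frac{2\sigma_lu_l}{2k}-2\e\ge-2\e .
\]
Thus $\pi+k/4+1$ is admissible, and Lemma \ref{sun} proves (d).

\emph{Step 3: comparing the bounds.} Choose $a\in\{0,\dots,k-1\}$ with $\e^{-a}\le K<\e^{-a-1}$, and write $K=\varkappa\rho^ah^{-a-1}$. The terms $a$ and $a+1$ of \eqref{H} equal $\rho^ah^{-k}$ and $\varkappa\rho^ah^{-k}$. It therefore suffices to obtain the cost $(1\vee\varkappa)\rho^a$. Put
\[
J_0=\{l:\omega_l\le h\},\qquad b=\#J_0,\qquad J_1=\{l:h<\omega_l<\theta_l\}.
\]
The costs in (a) and (b) are $\varkappa\mathsf D$ and $\varkappa\mathsf D_l$, where
\[
\mathsf D=\rho^ah^{b-a-1}\prod_{i\notin J_0}\omega_i,\qquad\mathsf D_l=\frac{\mathsf D\,\Delta}{\sigma_l(\omega_l\wedge\theta_l)} .
\]
Since $\theta_l\le\rho h=\rho^2\e$,
\begin{equation}\label{Asq}
\mathsf A^2\le\rho^{2b}\prod_{l\in J_0}\frac\e{\omega_l}\prod_{l\in J_1}\frac{\theta_l}{\omega_l}.
\end{equation}
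Recall that $\e\le\omega_l\le1$ and $\theta_l\le\rho h\le1$. The following four cases are exhaustive.

\emph{Case 1: $b>a$.} Then $\mathsf D\le\rho^a$.

\emph{Case 2: $b\le a$ and $\#J_1\le2(a-b)$.} On $J_1$ we have $\theta_l/\omega_l\le\rho$, so $\mathsf A\le\rho^a$.

\emph{Case 3: $b<a$ and $\#J_1>2(a-b)$.} By \eqref{Asq},
\[
\mathsf A^2\mathsf D\le\rho^{2b}(\rho h)^{2(a-b)}\rho^ah^{b-a-1}=\rho^{3a}h^{a-b-1}\le\rho^{3a}.
\]
Hence $\mathsf A\wedge\mathsf D\le\rho^a$.

\emph{Case 4: $b=a$ and $J_1\ne\emptyset$.} By (d), the deep witnesses have cost $\rho^a$. For the shallow ones, fix $m\in J_1$ and a slot $l$ with $\Delta=\sigma_lu_l$.

Suppose $l\notin J_0$. Then $\Delta=\sigma_lh\ge\sigma_mh$, so $\theta_l\ge\theta_m>\omega_m>h$. Thus (b) applies to $l$, and
\[
\mathsf D_l=\rho^a\,\frac{\prod_{i\notin J_0}\omega_i}{\omega_l\wedge\theta_l}\le\rho^a\,\frac{\omega_l\wedge\omega_m}{\omega_l\wedge\theta_l}\le\rho^a .
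\]

Suppose $l\in J_0$. Then $\Delta\le\omega_l$, and we apply (b) to $m$. With $V=\prod_{i\in J_1}\omega_i$,
\[
\mathsf A^2\mathsf D_m\le\frac{\rho^{2a}\e\,\theta_m}{\omega_lV}\cdot\frac{\rho^aV\omega_l}{h\,\sigma_m\omega_m}=\rho^{3a}\frac h{\omega_m}\le\rho^{3a}.
\]
Hence $\mathsf A\wedge\mathsf D_m\le\rho^a$. In every case we have the required cost.
\end{proof}

\subsection{Proofs of Theorems \ref{upper} and \ref{outer}}\label{pf2}

Write $\mc N(\mc F,\zeta)$ for the covering number of $\mc F$ in the uniform norm, and $\mc E_P^{\mathbf h}$ for the excess hinge risk. If $|f|\le1$, then $\mc E_P^{\mathbf h}(f)=\int|f-\sgn(2\eta_P-1)|\,|2\eta_P-1|\,\mathrm dP_X$. We use three known results.

First, by \cite[Theorem B.1]{zsz}, under \eqref{noise} a hinge ERM $\hat f_n$ over $\mc F$ satisfies
\begin{equation}\label{oracle}
\mathbf E\,\mc E_P(\hat f_n)\le3\zeta+\frac{32\log W}n+8\Big(\frac{24(\alpha\vee\tau^{-1})\log W}n\Big)^{\frac{s+1}{s+2}}+2\inf_{f\in\mc F}\mc E^{\mathbf h}_P(f),
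\end{equation}
where $\zeta>0$ and $W=3\vee\mc N(\mc F,\zeta)$.

Second, by \cite[Theorem A.1]{zsz0}, for $G,S,B\ge1$ and $\zeta\in(0,1)$,
\[
\log\mc N(\FN_{d'}(G,S,B),\zeta)\le(S+Gd'+1)(2G+5)\log\frac{((S\vee d')+1)B(2G+2)}\zeta .
\]
A network with at most $S$ nonzero parameters reads at most $d'=d\wedge\lfloor S\rfloor$ coordinates. Taking the union over their positions gives
\begin{equation}\label{cover}
\log\mc N(\FN_d(G,S,B),\zeta)\le S\log d+CSG^2\log(\me SBG/\zeta).
\end{equation}

Third, by \cite[Proposition 2]{yar} and its proof, $t\mapsto t^2$ is approximated on $[0,1]$ within $\zeta\in(0,1]$ by a ReLU network with bounded parameters and with depth and size at most $C\log(\me/\zeta)$.

\begin{lemma}\label{net}
Let $N,R\ge1$ and $\zeta\in(0,1]$. Every $\tilde f\in\mc Q(N,R)$ is uniformly within $\zeta$ of a ReLU network of depth at most $C\log(\me NR/\zeta)$, with at most $CN\log(\me R/\zeta)$ neurons and nonzero parameters, all parameters being bounded by $CR$.
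\end{lemma}

\begin{proof}
Approximate the at most $kN$ squares within $\zeta/(kR)$ in parallel, carrying the corresponding inputs along. Form the features by an affine map. Compute their maximum by a binary tree, using $u\vee v=(u-v)_++v_+-(-v)_+$ at each node.
\end{proof}

When composing networks we insert a layer $t\mapsto(t_+,(-t)_+)$, so that their parameters are not multiplied.

\begin{proof}[Proofs of Theorems \ref{upper} and \ref{outer}]
In both theorems $\e\le1$ and $\bar n\e^{s+2}\ge1$, so $\e\ge\bar n^{-1/2}$. We apply Theorem \ref{sparse} with $\mu=P_X$ and $\delta=1/\bar n$, so that $L\le C\ell$. We claim that there is $f^\dagger\in\FN_d(G,S,B)$ with $|f^\dagger|\le1$ and
\begin{equation}\label{claim}
P_X\big(f^\dagger\ne\sgn(2\eta_P-1),\ |2\eta_P-1|>C\e\big)\le k/\bar n .
\end{equation}

For Theorem \ref{upper} we may assume $\beta\le2$, because $\mc B_r^\beta\subset\mc B^2_{Cr}$ when $\beta>2$. Then $H_\beta(\e,K)=\bar n\e^{s+2}$. Take $\tilde f$ from Theorem \ref{sparse}(ii), and a network $g$ within $1/4$ of it from Lemma \ref{net}. The network $f^\dagger=\mathbf T(4g-2)$ equals $1$ where $\tilde f\ge1$ and $-1$ where $\tilde f<0$. This gives \eqref{claim}.

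For Theorem \ref{outer}, write $\eta_P=F(f_1,\dots,f_k)$. Apply Theorem \ref{sparse}(i) and Lemma \ref{net} to each $f_i$ with accuracy $\e^{1/\gamma}$, and clip the outputs to $[0,1]$. This uses at most $C\ell^k\e^{-k/\gamma^2}=C\ell^k\bar n\e^{s+2}$ quadratic features. By \eqref{caps} with $d=k$ and $K=1$, the function $F$ is uniformly within $C\e$ of a maximum of $C\e^{-k/\gamma}$ quadratic features, to which we also apply Lemma \ref{net}. The composed network $g$ satisfies $|g-\eta_P|\le C\e$ outside a set of probability at most $k/\bar n$. Then $f^\dagger=\mathbf T((2g-1)/\e)$ satisfies \eqref{claim}.

In both cases the bounds of Lemma \ref{net} fit within \eqref{arch} when $c_1$ is large. Condition \eqref{noise} implies $P_X(|2\eta_P-1|\le t)\le(\alpha\vee\tau^{-s})t^s$ for all $t>0$. Hence
\[
\mc E_P^{\mathbf h}(f^\dagger)\le2k/\bar n+C\e^{s+1}\le C\e^{s+1}.
\]
With $\zeta=1/(2\bar n)$, \eqref{cover} gives $n^{-1}\log W\le CS\ell^3/\bar n\le C\ell^{3k+4}\e^{s+2}$. Substituting into \eqref{oracle} proves \eqref{ub}.
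\end{proof}

\subsection{Proofs of Theorems \ref{lower} and \ref{limits}}\label{pf3}

All four lower bounds follow from one Assouad-type lemma (compare \cite{at}). Fix a smooth $\psi:[0,1]\to[0,1]$ with $\psi=0$ on $[0,\frac14]$ and $\psi=1$ on $[\frac12,1]$.

\begin{lemma}\label{assouad}
Let $0<\e\le1/12$ and $C_0\ge1$, and let $(j,\nu)$ range over $M$ pairs, where $n\e^{s+2}\le C_0M$. Let $\chi_j$ and $b_{j,\nu}$ be nonnegative Borel functions on $[0,1]^d$ with $\e\chi_j\le1/3$ and $\sum_\nu b_{j,\nu}\le1$. For $\vartheta\in\{0,1\}^M$ define the $[0,1]$-valued functions
\[
g_j=\frac12+\e\Big(4\sum_\nu\vartheta_{j,\nu}b_{j,\nu}-2-\chi_j\Big),\qquad\eta_\vartheta(x)=\psi(x_d)\vee\max_jg_j(x).
\]
Suppose there are nonempty Borel sets $A_{j,\nu}\subset\{x_d\le\frac14\}$ such that, on $A_{j,\nu}$,
\begin{equation}\label{gate}
b_{j,\nu}=1,\quad\chi_j\le1,\quad\text{and every }j'\ne j\text{ has }\chi_{j'}\ge5\text{ or }\sum_{\nu'}b_{j',\nu'}=0 .
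\end{equation}
Then $\MM(\{\eta_\vartheta\},\mc D_d^{\rm all})\ge c_0\e^{s+1}/2$, where $c_0=\alpha\wedge\frac1{300C_0}$. If $\mathrm{Leb}(A_{j,\nu})\ge1/(C_0M)$ for all pairs, the same bound holds with $\mc D_d(1,2)$.
\end{lemma}

\begin{proof}
The sets $A_{j,\nu}$ are disjoint by \eqref{gate}. On $A_{j,\nu}$, a feature with $\chi_{j'}\ge5$ is at most $\frac12-3\e\le g_j$. Every other feature with $j'\ne j$ is at most $\frac12-2\e$ and does not depend on $\vartheta$. So on this set $\eta_\vartheta$ depends on $\vartheta$ only through $\vartheta_{j,\nu}$. Moreover, $\eta_\vartheta-\frac12$ lies in $[\e,2\e]$ if $\vartheta_{j,\nu}=1$, and in $[-3\e,-2\e]$ otherwise.

Put $\mu_0=c_0\e^s$. Let the marginal give mass $\mu_0/M$ to each $A_{j,\nu}$, and spread the remaining mass uniformly on $\{x_d\ge\frac12\}$, where $\eta_\vartheta=1$. Under the assumption on $\mathrm{Leb}(A_{j,\nu})$, take it uniform on each $A_{j,\nu}$; its density is then at most $2$. The probability in \eqref{noise} is $0$ for $t<2\e$, and at most $\mu_0\le\alpha t^s$ for $2\e\le t<1$. If $1\le t\le\tau$, then $\alpha\ge1$. Thus \eqref{noise} holds.

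The Kullback--Leibler divergence between Bernoulli laws with parameters $\eta,\eta'\in[\frac12-3\e,\frac12+2\e]$ is at most $(\eta-\eta')^2/(\eta'(1-\eta'))\le134\e^2$. If $\vartheta$ and $\vartheta'$ differ only in the entry $(j,\nu)$, the laws of the sample therefore have divergence at most $134n\mu_0\e^2/M\le\frac12$. By Pinsker's inequality their total variation distance is at most $\frac12$. At each $x\in A_{j,\nu}$, the probabilities that an estimator has the wrong sign under $\vartheta$ and under $\vartheta'$ thus sum to at least $\frac12$. Averaging over $\vartheta$ and integrating over $x$ gives an expected excess risk of at least $2\e\mu_0/4$.
\end{proof}

Fix a smooth $u:\mathbb R\to[0,1]$ supported in $(0,1)$, with $u=1$ on $[\frac14,\frac34]$. For \emph{resolutions} $m_l\in\mathbb N$ and integers $0\le\nu_l<m_l$, define the bumps $u_\nu(y)=\prod_lu(m_ly_l-\nu_l)$. They have disjoint supports, and $u_\nu=1$ on a box with sides $1/(2m_l)$, which we call its \emph{plateau}. Any sum of distinct bumps has derivatives of order $i\le\lceil\beta\rceil$ bounded by $C(\max_lm_l)^i$, and hence H\"older-$\beta$ norm at most $C(\max_lm_l)^\beta$.

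In each construction below, $\e(\max_lm_l)^\beta$ and the H\"older-$\beta$ norm of $\e\chi_j$ are bounded in terms of $k$ and $\beta$. Together with the norm of $\psi$, this determines $r_0$. The coordinate $x_d$ is used only by $\psi$, and the condition $x_d\le\frac14$ is part of every set $A_{j,\nu}$.

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\e_0=\e_\beta(n,K)\ge n^{-1/2}$, and let $a$ attain the maximum in $H_\beta(\e_0,K)$. Put
\[
\e=\frac{\e_0}{30k},\qquad m=\lceil\e_0^{-1/\beta}\rceil,\qquad D=\big\lfloor(K-1)^{1/a}\wedge\e_0^{-1}\big\rfloor,
\]
with $D=1$ if $a=0$. Since $d>kD$, we can choose among the first $d-1$ coordinates $a$ disjoint groups of $D$ coordinates, and a vector $y$ of $k-a$ further coordinates. An index $j$ is a set consisting of one coordinate from each group. Define
\[
\chi_j(x)=10D\sum_{i\in j}(1-x_i),\qquad b_{j,\nu}(x)=u_\nu(y),
\]
with all resolutions equal to $m$. If $a=k$, there is a single $\nu$ and $b_{j,\nu}=1$. We have $\e\chi_j\le1/3$. There are $D^a+1\le K$ features including $\psi$, so $\eta_\vartheta\in\GP(K)$. The number of pairs is
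\[
M=D^am^{k-a}\ge2^{-k-1}H_\beta(\e_0,K)=2^{-k-1}n\e_0^{s+2}.
\]
Let $A_{j,\nu}$ be the set on which $y$ is in the plateau of $u_\nu$, $1-x_i\le1/(10kD)$ for $i\in j$, and $1-x_i\ge1/(2D)$ for all other coordinates in the groups. Then \eqref{gate} holds. Since $(1-\frac1{2D})^{D-1}\ge\frac12$,
\[
\mathrm{Leb}(A_{j,\nu})\ge\tfrac14(20kD)^{-a}(2m)^{-(k-a)}\ge c/M .
\]
Lemma \ref{assouad} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limits}]
(i) Put $\e_0=(K/n)^{1/(s+2+k/\beta)}$ and $\e=\e_0/12$, and let all resolutions equal $m=\lceil\e_0^{-1/\beta}\rceil$. Take disjoint blocks $I_1,\dots,I_{K-1}$ of $k$ coordinates. Let $\chi_j=0$ and $b_{j,\nu}(x)=u_\nu(x_{I_j})$. Let $A_{j,\nu}$ be a single point with $x_{I_j}$ in the plateau of $u_\nu$ and all other coordinates zero. Then \eqref{gate} holds, and $M=(K-1)m^k\ge n\e_0^{s+2}/2$. Apply Lemma \ref{assouad}.

(ii) Keep $\e_0$ from (i), and put
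\[
w=\lceil\log_2K\rceil+1,\qquad m=2w\lceil\e_0^{-1/\beta}\rceil,\qquad\e=\e_0w^{-\beta}/12 .
\]
Take $K-k$ disjoint blocks of $w$ coordinates and a vector $y$ of $k-1$ further coordinates. Let $v_j(x)$ be the maximum of the coordinates in block $j$. Set $\chi_j=0$ and $b_{j,\nu}(x)=u_\nu(v_j(x),y)$, with all resolutions equal to $m$. We use only those $\nu$ whose first grid interval lies in $[\frac12-\frac1{2w},\frac12]$. Thus $M=(K-k)m^k/(2w)\ge n\e_0^{s+2}/2$.

The first layer computes the $K$ numbers $v_j$, $y$ and $x_d$. The second computes the $g_j$ and $\psi$, padded with zeros, and the third takes their maximum. Further layers pass the value on. Hence $\eta_\vartheta\in\GC(q,K,d_\star)$.

Let $A_{j,\nu}$ be the set on which $(v_j,y)$ is in the plateau of $u_\nu$ and $v_{j'}>\frac12$ for all $j'\ne j$. Then \eqref{gate} holds. Under Lebesgue measure the $v_j$ are independent with density $wt^{w-1}$, which is at least $w/(2\me K)$ on $[\frac12-\frac1{2w},\frac12]$. Also, $v_{j'}\le\frac12$ has probability $2^{-w}\le1/(2K)$. Therefore $\mathrm{Leb}(A_{j,\nu})\ge cw/(Km^k)\ge c/M$, and Lemma \ref{assouad} applies.

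(iii) Put $\e_0=(K^{1-2/\beta}/n)^{1/(s+2+k/\beta)}$. Since $2s+5+2(k-1)/\beta\le2s+k+4$, the assumption on $K$ gives $K^2\e_0\le1$. Let
\[
\e=\e_0/60,\quad D=K-1,\quad m_1=\lceil(K^2\e_0)^{-1/\beta}\rceil,\quad m_2=\dots=m_k=\lceil\e_0^{-1/\beta}\rceil .
\]
For $1\le j\le D$, put $t_j=\frac14+\frac{2j-1}{4D}$ and
\[
\chi_j(x)=20D^2\sin^2\big(\pi(m_1x_1-t_j)\big),\qquad b_{j,\nu}(x)=u_\nu(x_1,\dots,x_k).
\]
We have $\e\chi_j\le1/3$ and $\e D^2m_1^\beta\le2^\beta$, so $\eta_\vartheta\in\GP(K)$. Let $A_{j,\nu}$ be the set on which $(x_1,\dots,x_k)$ is in the plateau of $u_\nu$ and $|m_1x_1-\nu_1-t_j|\le1/(16D)$.

On this set $\chi_j\le20\pi^2/256<1$. For $j'\ne j$, the number $|m_1x_1-\nu_1-t_{j'}|$ lies in $[\frac1{4D},\frac12]$. As $\sin\pi t\ge2t$ on $[0,\frac12]$, this gives $\chi_{j'}\ge5$. Finally,
\[
M=D\prod_lm_l\ge\tfrac12K^{1-2/\beta}\e_0^{-k/\beta}=\tfrac12n\e_0^{s+2},\qquad\mathrm{Leb}(A_{j,\nu})=\frac{2^{-k-4}}M .
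\]
Lemma \ref{assouad} completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{alwz} R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. \emph{Ann. of Math.} 194 (2021).
\bibitem{at} J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35 (2007).
\bibitem{austin} T. Austin. On the failure of concentration for the $\ell_\infty$-ball. \emph{Israel J. Math.} 211 (2016). arXiv:1309.3315.
\bibitem{biau} G. Biau. Influence as soft sparsity: estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648 (2026).
\bibitem{dudley} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10 (1974).
\bibitem{fm} W. H. Fleming and W. M. McEneaney. A max-plus-based algorithm for a Hamilton--Jacobi--Bellman equation of nonlinear filtering. \emph{SIAM J. Control Optim.} 38 (2000).
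\bibitem{gmr} P. Gopalan, R. Meka and O. Reingold. DNF sparsification and a faster deterministic counting algorithm. \emph{Comput. Complexity} 22 (2013).
\bibitem{kok} Y. Kim, I. Ohn and D. Kim. Fast convergence rates of deep neural networks for classification. \emph{Neural Networks} 138 (2021).
\bibitem{kkw} M. Kohler, A. Krzy\.zak and B. Walter. On the rate of convergence of image classifiers based on convolutional neural networks. \emph{Ann. Inst. Statist. Math.} 74 (2022).
\bibitem{kl} M. Kohler and S. Langer. Statistical theory for image classification using deep convolutional neural network with cross-entropy loss under the hierarchical max-pooling model. \emph{J. Statist. Plann. Inference} 234 (2025).
\bibitem{lwz} S. Lovett, K. Wu and J. Zhang. Decision list compression by mild random restrictions. \emph{Proc. STOC} (2020). arXiv:1909.10658.
\bibitem{mcd} C. McDiarmid. Clutter percolation and random graphs. \emph{Math. Programming Stud.} 13 (1980).
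\bibitem{rwy} G. Raskutti, M. J. Wainwright and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \emph{J. Mach. Learn. Res.} 13 (2012).
\bibitem{rossman} B. Rossman. The monotone complexity of $k$-clique on random graphs. \emph{SIAM J. Comput.} 43 (2014).
\bibitem{sh} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48 (2020).
\bibitem{tsy} A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. \emph{Ann. Statist.} 32 (2004).
\bibitem{ws} S. Wang and Z. Shang. Minimax optimal high-dimensional classification using deep neural networks. arXiv:2303.02470 (2023).
\bibitem{yt} Y. Yang and S. T. Tokdar. Minimax-optimal nonparametric regression in high dimensions. \emph{Ann. Statist.} 43 (2015).
\bibitem{yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94 (2017).
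\bibitem{zsz0} Z. Zhang, L. Shi and D.-X. Zhou. Classification with deep neural networks and logistic loss. \emph{J. Mach. Learn. Res.} 25 (2024). arXiv:2307.16792.
\bibitem{zsz} Z. Zhang, L. Shi and D.-X. Zhou. Optimal convergence rates of deep neural network classifiers. arXiv:2506.14899 (2025).
\end{thebibliography}
\end{document}
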